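# Critical times for the entanglement distribution in the Quantum Symmetric Simple Exclusion Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how early the stationary entanglement distribution of the Quantum Symmetric Simple Exclusion Process can be used, for one half of a half-filled chain of $2\ell$ sites. With open boundaries, we prove that the law of the entanglement spectrum is within a factor $e^{O(\ell^2)}$ of the stationary one, for every pure Gaussian initial state, as soon as $t/\ell^2>1$. This threshold cannot be lowered. The obstruction is a rare barrier that keeps the transmission between the halves below $\epsilon$ with probability $\epsilon^{t(1+o(1))}$, as $\ell\to\infty$ and then $\epsilon\to0$. The barrier also changes the coefficient $1/2$ of the logarithmic singularity in the low-entanglement tail. If the halves are first equilibrated separately, the coefficient at time $t$ is exactly $\min(t/\ell^2,1/2)$, for every Rényi index $q\ge1$. With periodic boundaries and any Gaussian product initial state, it is smaller than $1/2$ for $t/\ell^2<1/13$ and equal to $1/2$ for $t/\ell^2>1/2$.

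## I. Introduction

Stochastic many-body models often have stationary states that can be analyzed with Random Matrix Theory. This gives access to very rare fluctuations, provided time is sent to infinity before the system size. It is harder to tell when such predictions start to apply, since a rare event may be dominated by realizations that have not equilibrated.

The Quantum Symmetric Simple Exclusion Process (Q-SSEP) [1] is a natural setting for this question. Bernard and Piroli [2] computed its stationary distribution $p_q(s)\sim e^{-\ell^2I_q(s)}$ for the Rényi entropy per site of $\ell$ sites. For half of a half-filled chain and $q=2$, they found $I_q(s)\simeq-\frac12\ln s$ as $s\to0$, independently of the initial state. They left the dynamics open.

Later work has treated the dynamics of low moments [3], entanglement growth in a Majorana chain [4], and the typical growth in the Q-SSEP [5]. Variants with all-to-all hopping [6] or spatially uniform noise [7] have also been analyzed. For the analogous brickwork circuit on $L$ modes, Wasserstein convergence to the Haar measure was proved at depth $L^3$, up to logarithms [8]. Sharp convergence times are known for isotropic Brownian motion on the unitary group [9]. These works do not determine the large deviations of the local model at times of order $L^2$.

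Here we show that the tails of the distribution take their stationary form at *finite* diffusive times, and we locate two such times exactly for the open chain. At $t=\ell^2$ the entire entanglement spectrum becomes uniformly comparable to the Coulomb gas of Ref. [2]. At $t=\ell^2/2$, for separately equilibrated halves, the coefficient of $-\ln s$ stops growing linearly and freezes at $1/2$. The lower bounds on both times come from an explicit construction. For the periodic chain of Ref. [2] we prove the same effect, with bounds that differ by a constant factor.

Section II defines the model and states the results. Section III proves the uniform comparison by complex interpolation. Section IV constructs the barrier, and Sec. V computes the entropy exponent. Section VI lists what remains open.

## II. The model

We take $L=2\ell$ sites, with $\ell$ even, and $\ell$ fermions evolving under
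$$dH_t=\sum_j\big(c^\dagger_{j+1}c_j\,dW^j_t+c^\dagger_jc_{j+1}\,d\bar W^j_t\big),\qquad dW^j_t\,d\bar W^k_t=\delta_{jk}\,dt .$$
The $W^j$ are independent complex Brownian motions, and the sum runs over the bonds of an open chain or of a ring. We set
$$\tau=t/t_*,\qquad t_*=\ell^2\ \text{(open chain)},\qquad t_*=\tfrac23\ell^2\ \text{(ring)}.$$

By a Gaussian state we mean a Slater determinant of $\ell$ particles. Its covariance matrix $G_{ij}=\langle c_j^\dagger c_i\rangle$ belongs to the set $\mathcal G$ of rank-$\ell$ projectors. It evolves as $G_t=U_tG_0U_t^\dagger$, where $U_t\in U(L)$ is the one-particle propagator.

Let $\Pi$ project on the sites $1,\dots,\ell$, and let $\lambda_1,\dots,\lambda_\ell$ be the eigenvalues of the corresponding block of $G$. The entropy per site is
$$s_q=\frac1{\ell(1-q)}\sum_j\ln\big[\lambda_j^q+(1-\lambda_j)^q\big],$$
with the von Neumann limit at $q=1$. The stationary measure $\pi$ is uniform on $\mathcal G$ [1]. It gives the Jacobi density [2,10]
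$$\mathcal N_\ell^{-1}\prod_{i<j}(\lambda_i-\lambda_j)^2,\qquad \ln\mathcal N_\ell=O(\ell^2).\tag{1}$$

We call $G_0$ a *product state* if $[G_0,\Pi]=0$. The domain wall $G_0=\Pi$ used in Ref. [2] is an example. We denote by $\sigma$ the uniform measure on product states with $\ell/2$ particles in each half. It describes two halves that equilibrate separately and are then joined.

For an observable $X\ge0$ and fixed $\tau>0$, the *tail exponent* is
$$\beta[X]=\lim_{\epsilon\to0}\lim_{\ell\to\infty}\frac{\ln\mathbb P(X(G_t)\le\epsilon)}{\ell^2\ln\epsilon}.$$
We do not assume that the limits exist. Upper bounds on $\beta$ refer to upper limits, lower bounds to lower limits, and equalities to both. The stationary singularity of Ref. [2] corresponds to $\beta[s_2]=1/2$.

**Theorem 1.** *Let $1<\theta<\tau$. For either boundary condition and every Gaussian initial state, the ratio $\varrho_t$ of the joint density of the $\lambda_j$ at time $t$ to the density (1) satisfies*
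$$|\ln\varrho_t|\le L(L-1)\,\frac{\theta-\ln(\theta-1)}{e^{2(\tau-\theta)}-1}.$$

The same bound then holds for the density of $s_q$, uniformly in $s$. On the open chain the condition $\tau>1$ is optimal. To see this, note that in operator norm $\|G-\Pi\|^2=1-\min_j\lambda_j$. Rescaling in Eq. (1) gives
$$\pi\big(\|G-\Pi\|\le r\big)=r^{2\ell^2},\qquad 0<r\le1,\tag{2}$$
so this observable has stationary exponent $1$.

**Theorem 2.** *For the open chain started from the domain wall, $\beta[1-\min_j\lambda_j]=\min(\tau,1)$. In particular, $\ell^{-2}\ln\sup\varrho_t\to\infty$ for every fixed $\tau<1$.*

**Theorem 3.** *Fix $q\ge1$ and $\tau>0$.*

*(a) For all Gaussian product initial states and $\tau\le1$, one has $\beta[s_q]\le\tau$ on the open chain and $\beta[s_q]\le13\tau/3$ on the ring.*

*(b) If $G_0$ is drawn from $\sigma$, then on the open chain*
$$\beta[s_q]=\min(\tau,\tfrac12).$$
*On the ring, $\min(\tau,\frac12)\le\beta[s_q]\le\frac12$.*

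*(c) For either boundary condition and all Gaussian initial states, $\beta[s_q]=1/2$ if $\tau>3/4$.*

For the proofs, we multiply $U_t$ on the left by an independent uniform diagonal unitary. This does not affect the $\lambda_j$. Let $\mathcal F$ be the flag manifold, that is, $U(L)$ modulo the phases of the rows. The operator $P_tf(U)=\mathbb Ef(U_tU)$ is the projection on $L^2(\mathcal F)$ followed by $e^{-tH}$, where
$$H=\sum_jJ_j(J_j+1).$$
Indeed, mixing rows $j$ and $j+1$ moves a point of $\mathcal F$ over a two-sphere. By Itô's formula, bond $j$ generates the Laplacian of this unit sphere, and $J_j=0,1,\dots$ is its angular momentum.

Functions on $\mathcal G$ are included through $G=U\Pi U^\dagger$. All invariant measures have total mass one. By the spectral theorem, $\langle f,P_tf\rangle$ is nonincreasing and log-convex in $t$, and lies between $(\int f)^2$ and $\|f\|_2^2$. Constants $C$ may depend on $\tau$ and on the auxiliary parameters $\theta,\delta,\tau'$. They do not depend on $\ell$, on the initial state, or on the small parameters $r$ and $s$.

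## III. The interpolation approach

Set $N=L(L-1)/2$. Our main estimate, on $L^2(\mathcal F)$, is
$$\operatorname{Tr}e^{-\theta t_*H}\le Z_\theta:=\Big(\frac{e^\theta}{\theta-1}\Big)^{N}\qquad\text{for every }\theta>1.\tag{3}$$
We prove it by deforming Hurwitz's construction of the Haar measure [11]. The deformed operators are Knapp–Stein intertwiners [12]. We pass from a product of operators to the exponential of a sum as in the multivariate Golden–Thompson inequality of Ref. [13].

Consider first the open chain. For $\operatorname{Re}z\ge0$ define the contractions
$$R_j(z)=\prod_{k=1}^{J_j}\frac{k-z}{k+z}.$$
For $\operatorname{Re}z>0$, the Legendre polynomials $\mathsf P_J$ obey
$$\int_0^1zu^{z-1}\mathsf P_J(1-2u)\,du=\prod_{k=1}^J\frac{k-z}{k+z}.$$
Hence $R_j(z)$ has kernel $zu^{z-1}$ on the sphere of bond $j$. Here $u=\sin^2(\vartheta/2)$, with $\vartheta$ the angular distance, is the weight exchanged between the two rows. Let
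$$\mathcal R(z)=\prod_{n=L,L-1,\dots,2}R_1(z)R_2(2z)\cdots R_{n-1}\big((n-1)z\big),$$
a product of $N$ factors ordered from left to right.

At $z=1$ this is a Markov chain whose endpoint is uniform on $\mathcal F$. To check this, suppose that row $j$ is uniform, up to a phase, in the span of the first $j$ rows. The step $R_j(j)$ mixes it into row $j+1$ with a uniform phase and a weight of density $ju^{j-1}$. This is the law of the total weight of $j$ coordinates of a uniform unit vector in $\mathbb C^{j+1}$. So the sweep labeled $n$ makes row $n$ uniform in the span of the first $n$ rows, and the claim follows by induction.

For general $z$, the kernel of $\mathcal R(z)$ is the conditional expectation, given the endpoint of this chain, of the product of the $N$ likelihood ratios $z(u^j)^{z-1}$. The variables $u^j$ are independent and uniform on $[0,1]$. Jensen's inequality therefore bounds the Hilbert–Schmidt norm:
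$$\|\mathcal R(z)\|_{\rm HS}^2\le\Big(\frac{|z|^2}{\theta-1}\Big)^N\qquad\text{for }\operatorname{Re}z=\theta/2>1/2 .$$

All these operators commute with right multiplication by $U(L)$. Restrict them to a finite sum of isotypic components, which is finite-dimensional. The function $\mathcal R(z)/(1+z)^N$ is bounded and analytic in the strip $0\le\operatorname{Re}z\le\theta/2$. Its operator norm is at most $1$ on the left edge. Its Hilbert–Schmidt norm is at most $(\theta-1)^{-N/2}$ on the right edge. The three-lines theorem for Schatten norms [13] then bounds its Schatten $2n$-norm at $z=\theta/(2n)$:
$$\operatorname{Tr}\big[\mathcal R(\tfrac\theta{2n})^\dagger\,\mathcal R(\tfrac\theta{2n})\big]^n\le\big(1+\tfrac\theta{2n}\big)^{2nN}(\theta-1)^{-N}.$$

Bond $j$ occurs in $L-j$ sweeps, so $\mathcal R(z)=1-zB+O(z^2)$ with
$$B=\sum_{j=1}^{L-1}j(L-j)\sum_{k=1}^{J_j}\frac2k .$$
Letting $n\to\infty$ and then exhausting the components gives $\operatorname{Tr}e^{-\theta B}\le Z_\theta$. Since $\sum_{k\le J}2/k\le J(J+1)$, we have $B\le\ell^2H$. This proves Eq. (3) for the open chain.

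On the ring, the average of the $L$ cyclic translates of $B$ is at most $\frac{L^2-1}6H\le t_*H$. Equation (3) follows from the convexity of $\operatorname{Tr}\exp$.

We record two consequences. The heat kernel $p_t$ on $\mathcal F$ is positive definite, and by homogeneity its diagonal equals the trace. Thus
$$p_t\le Z_\theta\quad(\tau\ge\theta),\qquad\|p_t(U,\cdot)\|_2^2\le Z_\theta\quad(\tau\ge\theta/2).\tag{4}$$
Next, let $E$ be an eigenvalue of $H$ on the phase-invariant vectors of an irreducible representation of dimension $d$. It has multiplicity at least $d$ in $L^2(\mathcal F)$, so
$$e^{-tE}\le(Z_\theta/d)^{\tau/\theta}.\tag{5}$$

To obtain lower bounds as well, we use two known inequalities on the unit two-sphere. Write $\operatorname{Ent}f=\int f\ln(f/\int f)$.

- The sharp reversed Hardy–Littlewood–Sobolev inequality [14] states that $\|R(k)g\|_{2/(1-k)}\ge\|g\|_{2/(1+k)}$ for $k>1$ and $g>0$.
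- The logarithmic Sobolev inequality [15] states that $\operatorname{Ent}f\le\int|\nabla\sqrt f|^2$.

For a probability density $f$ on the sphere, apply the bound $\int f\ln w\le\operatorname{Ent}f+\ln\int w$ to $w=g^{2/(1+k)}$ and to $w=(R(k)g)^{2/(1-k)}$. This gives
$$\int f\ln\frac g{R(k)g}\le\Big(\frac{k+1}2+\frac{k-1}2\Big)\operatorname{Ent}f\le k\int|\nabla\sqrt f|^2 .$$
For $k=1$ the first choice of $w$ suffices.

Now let $f$ be a positive density on $\mathcal F$. Apply the factors of $\mathcal R(1)$ to $f$ one at a time, ending at the constant $1$, and use the last inequality on the spheres of each step. The logarithms telescope, as in Ref. [16], and we get
$$\operatorname{Ent}f\le\sum_jj(L-j)\big\langle\sqrt f,J_j(J_j+1)\sqrt f\big\rangle .$$
Hence $\operatorname{Ent}f\le t_*\langle\sqrt f,H\sqrt f\rangle$, after averaging over translates in the case of the ring.

For a reversible diffusion, this inequality implies direct and reverse hypercontractivity [17]. For $f,g\ge0$ and $a=e^{-2\tau}$, they read
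$$\|f\|_{1-a}\|g\|_{1-a}\le\langle f,P_tg\rangle\le\|f\|_{1+a}\|g\|_{1+a}.$$
For a probability density, Hölder's inequality gives $\|f\|_{1+a}\le\|f\|_2^{2a/(1+a)}$ and $\|f\|_{1-a}\ge\|f\|_2^{-2a/(1-a)}$. For probability densities $f$ and $g$ we conclude that
$$\big|\ln\langle f,P_tg\rangle\big|\le\frac{2\ln(\|f\|_2\|g\|_2)}{e^{2\tau}-1}.\tag{6}$$

Take for $f$ and $g$ two heat kernels at time $\theta t_*/2$, and apply Eq. (6) over the remaining time $(\tau-\theta)t_*$. By Eq. (4),
$$|\ln p_t|\le\frac{2\ln Z_\theta}{e^{2(\tau-\theta)}-1}.$$
The bound passes to the law of any function on $\mathcal F$, which proves Theorem 1.

## IV. The barrier

We now construct a trial function for $H$ that is concentrated near the domain wall, yet has energy of order $\ln(1/\epsilon)$ for arbitrarily large $L$. Fix $0<\epsilon<1$ and set
$$K=\epsilon G+1-G,\qquad\psi(G)=(\det K)^{(L-1)/2}\prod_{j=1}^{L-1}D_j^{-1},$$
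where $D_j$ is the $j$-th leading principal minor of $K$. On the ring we first relabel the sites so that the bonds are $(1,2)$, $(L-1,L)$ and all pairs $(j,j+2)$. The sites $1,\dots,\ell$ still form an arc. We claim that $\|\psi\|_2=1$ and, at fixed $\epsilon$,
$$\langle\psi,H\psi\rangle\le\gamma\ln(1/\epsilon)+O(\ell^{-1/2}),\tag{7}$$
with $\gamma=1$ on the open chain and $\gamma=4$ on the ring.

Write $K=UK_0U^\dagger$ with $K_0=\epsilon\Pi+1-\Pi$. The Gram–Schmidt procedure gives $UK_0^{1/2}=TV$, with $V$ unitary and $T$ lower triangular with positive diagonal. The Jacobian of $U\mapsto V$ is
$$\prod_{i<j}(T_{jj}/T_{ii})^2=\psi^2 .$$
This is the standard formula for the action of $GL(L,\mathbb C)$ on flags [18]. So $\psi^2$ is a probability density, under which $V$ is Haar distributed. We write $\mathbb E_\psi$ for its averages.

We first show that $K$ is locally close to a scalar. Let $I=\{j,j+1,j+2\}$, and let $T_I$ be the corresponding diagonal block of $T$. Then $S=T_IT_I^\dagger$ is the Schur complement of $K=TT^\dagger$ on $I$, after eliminating the earlier sites. Its spectrum lies in $[\epsilon,1]$. The same Schur complement $\tilde S$ of $\tilde K=VK_0^{-1}V^\dagger=T^{-1}(T^{-1})^\dagger$ has the reciprocal eigenvalues.

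Now $\tilde S$ is a corner of the Schur complement of $\tilde K$ on $\{j,\dots,L\}$. Also, $\tilde S^{-1}$ is a corner of the inverse of the leading block of $\tilde K$ of size $j+2$. Both larger matrices are bounded and unitarily invariant in law, and one of them has size greater than $\ell$. By concentration on the sphere, its $3\times3$ corner is within $O(\ell^{-1/2})$ of a scalar in every moment. With $\bar s=\operatorname{tr}S/3$, it follows that
$$\mathbb E_\psi\|S-\bar s\|^3=O(\ell^{-3/2}),\tag{8}$$
uniformly in $j$.

Introduce the pivots $a_j=D_j/D_{j-1}\in[\epsilon,1]$. On the sphere of the pair $(j,j+1)$, the eigenvalues $\mu_\pm$ of the two-site Schur complement are constant, and
$$a_ja_{j+1}=\mu_+\mu_-,\qquad|\nabla a_j|^2=(\mu_+-a_j)(a_j-\mu_-),\qquad\psi\propto1/a_j .$$
Under the uniform measure, $a_j$ is uniform on $[\mu_-,\mu_+]$. Under the weight $\psi^2$, it is therefore $a_{j+1}$ that is uniform. With $y=\ln(\mu_+/\mu_-)$, the conditional averages on this sphere are
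$$\mathbb E_\psi\big[|\nabla\ln\psi|^2\,\big|\,\mu_\pm\big]=\frac{\cosh y-1}3,\qquad\mathbb E_\psi\Big[\ln\frac{a_{j+1}}{a_j}\,\Big|\,\mu_\pm\Big]=y\coth\frac y2-2 .$$
Both equal $y^2/6+O(y^3)$. The $\mu_\pm$ lie between the extreme eigenvalues of a three-site matrix $S$, so Eq. (8) controls the error. Summing over the open chain,
$$\langle\psi,H\psi\rangle=\mathbb E_\psi\ln(a_L/a_1)+O(\ell^{-1/2}),$$
which gives Eq. (7) with $\gamma=1$.

The ring bond $(j,j+2)$ changes only $D_j\propto S_{11}$ and $D_{j+1}\propto(S^{-1})_{33}$. On its sphere,
$$|\nabla\ln\psi|\le\frac{|S_{13}|}{S_{11}}+\frac{|(S^{-1})_{13}|}{(S^{-1})_{33}}=\frac{2|S_{13}|}{\bar s}+O(\|S-\bar s\|^2).$$
On each orbit of the unitary group of $I$, the weight $\psi^2$ is constant up to a factor $1+O(\|S-\bar s\|)$. So $|S_{13}|^2/\bar s^2$ and $|S_{12}|^2/S_{11}^2$ have the same average, up to $O(\ell^{-3/2})$. The latter average is the energy of the open-chain bond $(j,j+1)$. The two remaining bonds contribute $O(1/\ell)$, and Eq. (7) follows with $\gamma=4$.

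Next we locate the mass of $\psi^2$. Write $\lambda_j=\cos^2\vartheta_j$, so that $G-\Pi$ has eigenvalues $\pm\sin\vartheta_j$. The first $\ell$ rows of $U$ and of $VK_0^{-1/2}$ have the same span. Hence
$$\tan\vartheta_j=\sqrt\epsilon\,\tan\vartheta_j',$$
where the $\cos^2\vartheta_j'$ have density (1). By the arcsine law [10], the empirical distribution of the $\vartheta_j'$ converges in probability to the uniform one on $[0,\pi/2]$.

Choose $\epsilon=\delta^2r^2$ with $0<\delta<1$ and $0<r<1/14$. Let $\Omega$ be the set of $G$ for which at most $\delta\ell$ angles have $\sin\vartheta_j>r$. Since $\frac2\pi\arctan\delta<\delta$, the function $\phi=\psi\mathbf 1_\Omega$ satisfies $\|\phi-\psi\|_2\to0$.

By Eq. (7) and Markov's inequality, $\psi$ has spectral weight at least $\delta/(1+\delta)-o(1)$ below the energy $(1+\delta)\gamma\ln(1/\epsilon)$. The same is then true of $\phi$. For large $\ell$, the Cauchy–Schwarz inequality gives
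$$\frac\delta4\,\epsilon^{(1+\delta)\gamma t}\le\langle\phi,P_t\phi\rangle=\mathbb E\int\phi(U_tGU_t^\dagger)\phi(G)\,d\pi\le\mathbb P\big(U_t\Omega U_t^\dagger\cap\Omega\ne\emptyset\big).$$

On the last event there are $G,G'\in\Omega$ with
$$U_t\Pi U_t^\dagger-\Pi=U_t(\Pi-G)U_t^\dagger+(G'-\Pi).$$
This is within $2r$ of a matrix of rank at most $4\delta\ell$ and norm at most $2$. Such a matrix is a product of two bounded rectangular factors, with at most $32\delta\ell^2$ real parameters in total. These matrices therefore admit an $r$-net of size $(C/r)^{32\delta\ell^2}$. By the pigeonhole principle, some $G_1\in\mathcal G$ satisfies
$$\mathbb P\big(\|U_t\Pi U_t^\dagger-G_1\|\le6r\big)\ge e^{-C\ell^2}\,r^{2(1+\delta)\gamma t+32\delta\ell^2}.\tag{9}$$

It remains to replace $G_1$ by $\Pi$, that is, to close the few channels that the barrier leaves open. Here we use the upper bound of Sec. III. Let $\chi_G$ be the indicator of the ball of radius $7r$ around $G$, normalized in $L^2$. Set $\kappa(G,G')=\langle\chi_G,P_t\chi_{G'}\rangle$. This is the expected overlap of the balls around $U_tGU_t^\dagger$ and $G'$. By Eq. (2),
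$$7^{-2\ell^2}\,\mathbb P\big(\|U_tGU_t^\dagger-G'\|\le6r\big)\le\kappa(G,G')\le\mathbb P\big(\|U_tGU_t^\dagger-G'\|\le14r\big).\tag{10}$$

The diagonal value $\kappa(G,G)$ is at most $1$ at $t=0$. By Eq. (4), it is at most $Z_\theta(7r)^{2\ell^2}$ for $\tau\ge\theta$. Log-convexity, together with the bound $\langle f,P_tf\rangle\ge(\int f)^2$, gives for every $G$
$$(7r)^{2\ell^2}\le\kappa(G,G)\le Z_\theta\,(7r)^{2\ell^2\min(\tau/\theta,1)}.\tag{11}$$
Let $X=\|U_t\Pi U_t^\dagger-\Pi\|^2$. Sending $\theta\downarrow1$ in Eqs. (10) and (11) gives $\min(\tau,1)\le\beta[X]\le1$.

Finally, $P_t$ is positive semidefinite, so
$$\kappa(\Pi,\Pi)\ge\frac{\kappa(\Pi,G_1)^2}{\kappa(G_1,G_1)}.$$
For $\tau\le1$, Eqs. (9)–(11) then yield
$$\beta[X]\le2(1+\delta)\gamma\,\frac t{\ell^2}+32\delta-\frac\tau\theta .$$
As $\delta\downarrow0$ and $\theta\downarrow1$, the right side tends to $\tau$ on the open chain and to $13\tau/3$ on the ring. Together with Eq. (2), this proves Theorem 2.

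To pass to entropies, define
$$v(G)=\frac1\ell\sum_j\lambda_j(1-\lambda_j)=\frac{\|[\Pi,G]\|_{\rm HS}^2}{2\ell}.$$
For $q\ge1$ and any $\eta\in(0,1)$, termwise comparison and Jensen's inequality give $c_qv\le s_q\le C_{q,\eta}v^{1-\eta}$. Hence $s_q$ and $v$ have the same tail exponent.

For a product initial state, $[\Pi,G_t]=[\Pi-U_t\Pi U_t^\dagger,G_t]$. Therefore $v(G_t)\le4X$, and Theorem 3(a) follows.

## V. The exact entropy exponent

Let $1/s$ be a positive integer, and set $\nu=\ell/s$ and $x_j=2\lambda_j-1$. We probe low entanglement with the polynomial
$$F(G)=\prod_jx_j^{2\nu}\le e^{-4\ell^2v(G)/s},$$
which equals $1$ on product states. Its stationary mean is
$$\bar F=e^{O(\ell^2)}\,s^{\ell^2/2},\tag{12}$$
uniformly in $s$.

For the lower bound in Eq. (12), place half of the eigenvalues within $s/4$ of each endpoint of $[0,1]$ and rescale Eq. (1). For the upper bound, split the eigenvalues into the $k$ below $1/2$ and the $\ell-k$ above it. Drop the repulsion between the two groups, and bound each group by the Laguerre integral
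$$\int_{\mathbb R_+^k}\prod_{i<j}(u_i-u_j)^2e^{-2\nu\sum_iu_i}\,du=(2\nu)^{-k^2}\prod_{j=1}^kj!\,(j-1)!\le s^{k^2}.\tag{13}$$
Then use $k^2+(\ell-k)^2\ge\ell^2/2$.

Let $Q$ be the average over Hilbert–Schmidt balls of radius $3\sqrt{\ell s}$ in $\mathcal G$. The function $F$ controls the events of interest through
$$F\le\mathbf 1\{v\le s\ln(1/s)\}+s^{4\ell^2},\qquad\mathbf 1\{v\le s\}\le e^{C\ell^2}QF.\tag{14}$$
The first inequality is immediate. For the second, let $v(G)\le s$. Rounding each angle $\vartheta_j$ to $0$ or $\pi/2$ gives a product state $G'$ with $\|G-G'\|_{\rm HS}^2\le4\ell s$. The operator-norm ball of radius $\sqrt s/4$ around $G'$ lies in the averaging ball and has measure $(s/16)^{\ell^2}$. On it, $F\ge(1-s/4)^{\nu\ell}\ge e^{-\ell^2}$. The averaging ball itself has measure at most $(Cs)^{\ell^2}$. This follows from $\|G-\Pi\|_{\rm HS}^2=2\sum_j(1-\lambda_j)$, Markov's inequality, and Eq. (13) with $k=\ell$.

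We now expand $F$ in spherical functions, using the following classical facts [19]. The space $L^2(\mathcal G)$ is the multiplicity-free sum of the representations with highest weights
$$(m_1,\dots,m_\ell,-m_\ell,\dots,-m_1),\qquad m_1\ge\dots\ge m_\ell\ge0 .$$
Put $n_i=m_i+\ell-i$ and $y_i=n_i+\frac12$, and let $n^0$ label the trivial representation. In each component, the $U(\ell)\times U(\ell)$-invariant functions are the multiples of the unit vector
$$\Phi_n=\frac{\det\big[\sqrt{2n_i+1}\,\mathsf P_{n_i}(x_j)\big]}{\det\big[\sqrt{2n^0_i+1}\,\mathsf P_{n^0_i}(x_j)\big]}.$$
Weyl's formula gives the dimension $d_n\propto\prod_i2y_i\prod_{i<j}(y_i^2-y_j^2)^2$. Here and below, $\propto$ omits factors independent of $n$.

Define $M(a,n)=\frac12\int_{-1}^1x^a\mathsf P_n(x)\,dx$. It vanishes unless $a$ and $n$ have the same parity. In that case $M(a,0)=1/(a+1)$, $M(a,1)=1/(a+2)$, and the standard recursions read
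$$M(a,n+2)=\frac{a-n}{a+n+3}\,M(a,n),\qquad M(a-2,n)=\frac{a(a+1)-n(n+1)}{a(a-1)}\,M(a,n).\tag{15}$$
By Andréief's identity,
$$F_n:=\langle\Phi_n,F\rangle\propto\prod_i\sqrt{2y_i}\;\det\big[M(2\nu+j-1,n_i)\big]_{i,j=1}^{\ell}.$$

This determinant splits into an even block and an odd block. It vanishes unless exactly half of the $n_i$ are even, which we assume from now on. By the second recursion, the columns of each block equal its last column times polynomials in $y_i^2$ of degrees $0,\dots,\ell/2-1$. Each block is thus a Vandermonde determinant times the entries of its last column. We obtain
$$F_n=\bar F\,\sigma_n\,\frac{w_n}{w_{n^0}},\qquad\sigma_n\propto\pm\,\Delta_{\rm e}\Delta_{\rm o}\prod_i\sqrt{2y_i},\qquad\sigma_{n^0}=1.\tag{16}$$
Here $\Delta_{\rm e}$ and $\Delta_{\rm o}$ are the Vandermonde determinants of the $y_i^2$ with $n_i$ even and odd, and $\sigma_n$ does not depend on $\nu$. The remaining factor is $w_n=\prod_i(b_i+1)M(b_i,n_i)$, where $b_i\in\{2\nu+\ell-2,\,2\nu+\ell-1\}$ has the parity of $n_i$.

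The first recursion in Eq. (15) gives
$$0\le w_n\le1,\qquad w_{n^0}\ge3^{-\ell^2},\qquad\lim_{\nu\to\infty}w_n=1 .$$
As $\nu\to\infty$ at fixed $\ell$, the measure $F\,d\pi/\bar F$ converges to $\sigma$. Indeed, the configurations with $k$ eigenvalues near $0$ and the rest near $1$ have weight of order $\nu^{-k^2-(\ell-k)^2}$, which is largest at $k=\ell/2$. Hence $\sigma_n=\int\Phi_n\,d\sigma$. By invariance of $\sigma$,
$$\mathbb E_\sigma F(G_t)=\bar F\sum_n\frac{w_n}{w_{n^0}}\,\sigma_n^2\,\langle\Phi_n,P_t\Phi_n\rangle .\tag{17}$$
This is a finite sum of nonnegative terms.

The critical time is halved because $\sigma_n^2$ grows only like $\sqrt{d_n}$. Combining Eq. (16) with Weyl's formula and Cauchy's determinant formula gives
$$\frac{\sigma_n^2}{\sqrt{d_n}}=\Big|\frac{\mathcal C_n}{\mathcal C_{n^0}}\Big|,\qquad\mathcal C_n=\det\Big[\frac{2\sqrt{y_iy_j}}{y_i^2-y_j^2}\Big]_{n_i\ {\rm even},\ n_j\ {\rm odd}} .$$
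Since $|y_i-y_j|\ge1$, every entry has modulus at most $1$. So $|\mathcal C_n|\le(\ell/2)!$.

For $n^0$, the even and odd values of $y^2$ interlace as $e_1<o_1<e_2<\cdots$. Cauchy's formula writes $\mathcal C_{n^0}$ as the product of its diagonal entries, each of modulus at least $\sqrt3/2$, times the cross ratios
$$\frac{(e_j-e_i)(o_j-o_i)}{(o_j-e_i)(e_j-o_i)}\ge1,\qquad i<j .$$
It follows that $\sigma_n^2\le\ell^\ell\sqrt{d_n}$.

Let $\tau>1/2$. Choose $1<\theta<2\tau$ and set $\eta=\tau/\theta-1/2>0$. In Weyl's formula every factor is at least $1$. Keeping only the pairs of indices in different halves of the highest weight gives $d_n\ge\prod_i(1+m_i/L)^\ell$. For $\ell\ge2/\eta$, Eq. (5) yields
$$\sum_n\sigma_n^2\langle\Phi_n,P_t\Phi_n\rangle\le\ell^\ell Z_\theta^{\tau/\theta}\sum_nd_n^{-\eta}\le\ell^\ell Z_\theta^{\tau/\theta}\Big(1+\frac L{\eta\ell-1}\Big)^\ell\le e^{C\ell^2}.\tag{18}$$

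We can now prove Theorem 3(b). The sum (17) is log-convex in $t$ and equals $1$ at $t=0$. It is at least $\bar F$ at all times. By Eq. (18), it is at most $e^{C\ell^2}\bar F$ from any fixed $\tau'>1/2$ onward. Therefore
$$\bar F\le\mathbb E_\sigma F(G_t)\le e^{C\ell^2}\bar F^{\min(\tau/\tau',1)} .$$
The operator $Q$ acts on each component as a scalar of modulus at most $1$. Since the terms of Eq. (17) are nonnegative, $\mathbb E_\sigma QF(G_t)\le\mathbb E_\sigma F(G_t)$.

Using Eqs. (12) and (14) and letting $\tau'\downarrow1/2$, we find $\min(\tau,\frac12)\le\beta[v]\le\frac12$ for both boundary conditions. On the open chain, the bound $v(G_t)\le4X$ of Sec. IV adds $\beta[v]\le\tau$. This proves (b).

For (c), Eqs. (16) and (18) show that
$$\|P_tF\|_2^2=\sum_nF_n^2\langle\Phi_n,P_{2t}\Phi_n\rangle\le e^{C\ell^2}\bar F^2\qquad\text{for }\tau>1/4 .$$
If $\tau>3/4$, write $t=t_1+t_2+t_3$ with $t_1/t_*>1/2$, $t_2/t_*>1/4$ and $t_3/t_*>0$ all fixed. Let $G_0=U_0\Pi U_0^\dagger$. Apply Eq. (6) over the time $t_3$ to the densities $p_{t_1}(U_0,\cdot)$ and $P_{t_2}F/\bar F$. Both have $L^2$ norm at most $e^{C\ell^2}$, so
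$$e^{-C\ell^2}\bar F\le P_tF(G_0)\le e^{C\ell^2}\bar F\qquad\text{for every }G_0\in\mathcal G .$$
Since $P_tQF=QP_tF\le\sup P_tF$, Eqs. (12) and (14) give $\beta[v]=1/2$. This completes the proof of Theorem 3.

## VI. Conclusions

For half of a half-filled open chain, the stationary Coulomb gas describes all entanglement probabilities up to a factor $e^{O(\ell^2)}$ when $t/\ell^2>1$, and the domain wall violates this when $t/\ell^2<1$. The entropy tail reflects a competition between two costs. Holding a barrier costs $t\ln(1/s)$, while an equilibrium fluctuation costs $\frac12\ell^2\ln(1/s)$. For separately equilibrated halves we have proved that, to leading order, no mechanism is cheaper than the better of these two.

Several questions remain. For an individual product state on the open chain, such as the domain wall, we have placed the time at which the entropy exponent settles at $1/2$ only between $\ell^2/2$ and $3\ell^2/4$. The critical times of the ring are not determined exactly. We have also not proved that a rate function exists at finite $\tau$. It would be interesting to compute it and to follow the third-order transitions of Ref. [2] in time.
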